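\documentclass[11pt,DIV=12]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\trelu}{\mathrm{TrReLU}}
\newcommand{\bool}{\mathrm{bool}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\dm}{\Diamond}
\newcommand{\Ec}{E_\circ}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
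\newcommand{\MPLang}{\text{-}\mathrm{MPLang}}

\title{The Boolean Power of ReLU on Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\emergencystretch=2em
\maketitle

\begin{abstract}
We prove that the Boolean advantage of ReLU in graph neural networks, so far known from specially built graphs, is present on typical graphs. There is a query with two ReLU neurons such that every $\trelu\MPLang$ expression with rational coefficients answers it wrongly at a constant expected fraction of the nodes of $G(n,p)$. This holds for balanced Boolean features and all densities from polylogarithmic average degree to $p=1/2$. For step activations it holds with real coefficients, even if these are chosen after the graph has been drawn. Some restriction on the activations is necessary: in contrast with the worst case, three fixed eventually constant functions suffice to express every Boolean ReLU query on almost all graphs with evenly split features.
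\end{abstract}

\section{Introduction}
The language $\Sigma\MPLang$ describes graph neural networks (GNNs) that sum over neighbours and whose layers are either linear or use an activation from $\Sigma$. Barcel\'o, Geerts, Lanzinger, Pakhomenko and Van den Bussche showed that ReLU is more expressive in this language than any eventually constant activation, such as the truncated ReLU. They did so first for numerical queries \cite{logical} and then for Boolean ones \cite{source}. A Boolean separation without linear layers is due to Benedikt, Lu and Tan \cite{BLT}, and one from sigmoid networks that classify with a margin to Khalife and Tonelli-Cueto \cite{KT}.

These are worst-case results. The graphs of \cite{source} consist of five classes of indistinguishable nodes, with degrees tuned so that the information carried by linear layers cancels exactly. A random graph has no such symmetry. Moreover, many GNN graph classifiers become asymptotically constant on random graphs \cite{AIC,ABCF}. It is therefore conceivable that the separation concerns only a negligible set of inputs. We ask whether this is so: can every Boolean ReLU query be answered with truncated ReLU at almost all nodes of almost all graphs?

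For rational coefficients the answer is no. We give a ReLU expression $\Ec$, essentially the difference of two copies of the expression in \cite{source}, such that every rational $\trelu\MPLang$ expression $f$ satisfies
\[
\liminf_{n\to\infty}\ \Pr_{G,v}\bigl[\,f\text{ and }\Ec\text{ classify }v\text{ differently}\,\bigr]>0 .
\]
Here $G$ is a uniformly random graph on $n$ nodes with evenly split features, and $v$ is a random node. The result extends to sparse random graphs, and to step activations whose real coefficients depend on the graph. It does not extend to all eventually constant activations, so the average case differs from the worst case.

\section{Preliminaries}
Graphs are simple and undirected, on the node set $V=\{1,\dots,n\}$, with two Boolean features $P_1,P_2\in\{0,1\}^V$. Following \cite{logical,source}, the expressions of $\Sigma\MPLang$ are
\[
f\ \Coloneqq\ 1\mid P_i\mid af\mid f+f\mid \dm f\mid\sigma(f),\qquad a\in\R,\ \sigma\in\Sigma .
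\]
On a graph $G$ with adjacency matrix $A$, an expression denotes a vector $f(G)\in\R^V$. The operator $\dm$ multiplies by $A$, and all other operations act nodewise. The \emph{depth} of $f$ is the nesting depth of $\dm$, and $f$ is \emph{rational} if all its coefficients are. As a Boolean query, $f$ selects the nodes at which its value is positive. We use $\relu(a)=\max\{0,a\}$, $\trelu(a)=\min\{1,\relu(a)\}$, and the step function $\bool$, the indicator of $(0,\infty)$. A function is \emph{eventually constant} if it is constant on some left half-line and on some right half-line.

In $G(n,p)$ every pair of nodes is an edge independently with probability $p$. Throughout,
\[
(\log n)^5/n\le p\le 1/2 .
\]
The features are \emph{$K$-balanced} if each of the four values of $(P_1,P_2)$ is taken by $n/4\pm K/p$ nodes. They are fixed before the edges are drawn. Asymptotic notation refers to $n\to\infty$ with the named constants fixed, and is uniform in $p$ and in the $K$-balanced features. ``Whp'' means with probability $1-o(1)$.

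For vectors indexed by $V$, or by a subset of $V$, we put
\[
\ip{y}{y'}\coloneqq\frac1n\sum_v y_vy'_v,\qquad \|y\|\coloneqq\ip yy^{1/2}.
\]
Thus at most $n\|y\|^2/a^2$ entries of $y$ exceed $a$ in absolute value. We write $\{y>y'\}$ for $\{v:y_v>y'_v\}$, and $\one_X$ for the indicator vector of $X$.

\section{The main theorem}
We begin by reducing rational expressions to step activations, an observation from \cite{logical}.

\begin{proposition}\label{prop:step}
Let $\Sigma$ consist of eventually constant functions that map $\Q$ into $\Q$. For every rational $\Sigma\MPLang$ expression there is a $\bool\MPLang$ expression with the same value on all graphs.
\end{proposition}
\begin{proof}
By induction, each subexpression takes its values in $\frac1N\Z$ for some $N$. On this lattice, $\sigma\in\Sigma$ equals a rational constant plus the finite sum $\sum_i\bigl(\sigma(\frac{i+1}N)-\sigma(\frac iN)\bigr)\bool(a-\frac iN)$, where $a$ is the argument. This gives both the translation and the induction step.
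\end{proof}

The separating expression is
\[
\boxed{\ \Ec\ \coloneqq\ \dm\relu(2\dm P_1-\dm1)\ -\ \dm\relu(2\dm P_2-\dm 1)\ }
\]
Let $\err(f,G)$ be the fraction of nodes of $G$ selected by exactly one of $f$ and $\Ec$.

\begin{theorem}[Main theorem]\label{thm:main}
For all $m,r,K\ge1$ and $\alpha>0$ there is $\delta>0$ such that the following holds for all large $n$ and all $K$-balanced features. With probability at least $1-\alpha$, the graph $G\sim G(n,p)$ satisfies
\[
\err(f,G)>\delta
\]
simultaneously for all $\bool\MPLang$ expressions $f$ of depth at most $r$, with fewer than $m$ occurrences of $\bool$ and with arbitrary real coefficients.
\end{theorem}

\begin{corollary}\label{cor:main}
For every rational $\trelu\MPLang$ expression $f$ there is $\delta>0$ such that $\Ex\,\err(f,G)\ge\delta$ for all large $n$, in each of the following models.
\begin{enumerate}
\item The features split $V$ as evenly as possible, and $G$ is uniform among all graphs on $V$.
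\item The features are independent fair bits, and $G\sim G(n,p)$ with $p\le n^{-1/2}$.
\end{enumerate}
\end{corollary}
\begin{proof}
In (1) the features are $1$-balanced. In (2) they are $2$-balanced with probability at least $13/16$, by Chebyshev's inequality. Apply Proposition~\ref{prop:step} and Theorem~\ref{thm:main} with $\alpha=1/2$.
\end{proof}

\begin{remark}[GNN formulation and scope]
Since Theorem~\ref{thm:main} holds for all coefficients at once, it applies to a GNN of fixed size, with step and identity layers, that is trained on the very graph on which it is tested. It also covers global readouts, as a value shared by all nodes is a graph-dependent multiple of $1$. For $\trelu$, coefficients cannot be allowed to depend on $n$, because rescaling then simulates $\relu$. We leave open the case of $\trelu$ with fixed irrational coefficients, and that of independent features with $p\gg n^{-1/2}$.
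\end{remark}

\paragraph{Proof strategy.}
Up to scaling, $\Ec$ computes $Ah$, where $h$ is the vector of ReLU messages. The arguments of all activations of $f$ lie in a space $\cK$ of bounded dimension, and we show that $h$ is far from $\cK$. Hence some vector $g$ is nearly orthogonal to $\cK$ but correlated with $h$. Each node $v$ draws a secret sign $x_v$ and biases its edges, with small strength $t$, in the direction $x_vg$. The arguments of $f$ hardly move, apart from a few global sums, while $\Ec$ moves at $v$ in the direction $x_v$. If $f$ were accurate, the perturbed graph and a little advice would determine both the old and the new answers of $\Ec$. Comparing them would reveal $\Omega(tn)$ secret signs. But the perturbed graph carries only $O(t^2n)$ bits about these signs.

Using the randomness of a matrix in directions not yet queried is the idea behind Bolthausen's conditioning technique for Gaussian matrices \cite{Bol,BM}. Our perturbation replaces that conditioning by a discrete analogue of the Cameron--Martin formula. Section~\ref{sec:spread-holds} follows the pattern of small-ball estimates and union bounds used for smallest singular values \cite{RV}.

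\section{The random graph and its perturbations}
Let $J$ be the all-ones matrix, and put
\[
d\coloneqq np(1-p),\qquad M\coloneqq\bigl(A-p(J-I)\bigr)/\sqrt d .
\]
Call $G$ \emph{typical} if $\|M\|_\op\le3$ and all degrees are at most $2np$. The following fact combines the norm bound of \cite{Vu}, the semicircle law for $G(n,p)$ \cite{TVW}, and the Chernoff bound.

\begin{fact}\label{fact:spectrum}
Whp $G$ is typical, and the fraction of eigenvalues of $M$ in any interval is within $o(1)$ of the semicircle measure of that interval.
\end{fact}

Fix $t\in(0,1]$, a set $Z\subseteq V$ and a vector $g\in\{\pm1\}^V$. Write $\bar y$ for the vector $y$ with its entries in $Z$ set to zero. Draw $x\in\{\pm1\}^V$ uniformly, and put
\[
\Delta_{vw}\coloneqq t(\bar x_v\bar g_w+\bar g_v\bar x_w)/\sqrt d\qquad(v\ne w).
\]
The \emph{$(Z,g)$-perturbation} $G'$ of $G$ treats all pairs independently. If $\Delta_{vw}>0$ and $vw$ is not an edge, it is added with probability $p\Delta_{vw}$. If $\Delta_{vw}<0$ and $vw$ is an edge, it is deleted with probability $(1-p)|\Delta_{vw}|$. Let $A'$ and $M'$ be the matrices of $G'$.

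\begin{lemma}[Perturbations]\label{lem:perturb}
Let $Z$ and $g$ be fixed.
\begin{enumerate}
\item If $G\sim G(n,p)$ is independent of $x$ then, given $x$, the law of $G'$ has density at most $\exp\bigl(tn\ip{\bar x}{M'\bar g}\bigr)$ with respect to $G(n,p)$.
\item For a fixed typical $G$ and a fixed $y\in\R^V$, whp $\|M'\|_\op\le27$ and
\[
\bigl\|(M'-M)y-t\ip{\bar g}{y}\,\bar x\bigr\|\le o(1)\,\|\bar y\| ,
\]
uniformly in $G$, $Z$, $g$ and $y$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The edges of $G'$ are independent, with probabilities $p+p(1-p)\Delta_{vw}$. The density is therefore $\prod_{v<w}\bigl(1+\Delta_{vw}(A'_{vw}-p)\bigr)$. Now use $1+a\le e^a$.

(2) The rows and columns in $Z$ do not change, so we may assume $y=\bar y$. Given $x$,
\[
\Ex[A'_{vw}-A_{vw}]=p(1-p)\Delta_{vw}+b_{vw}(A_{vw}-p),
\]
where $b_{vw}$ is $-p\Delta_{vw}$ if $\Delta_{vw}>0$ and $(1-p)\Delta_{vw}$ otherwise. Outside $Z$, the number $b_{vw}$ depends only on $(x_v,g_v,x_w,g_w)$. So the matrix $(b_{vw}M_{vw})$ is a sum of $16$ submatrices of $M$, each multiplied by a scalar of size at most $2/\sqrt d$. Hence $\Ex[M'-M]$ is within $o(1)$ of $\frac tn(\bar x\bar g^{\top}+\bar g\bar x^{\top})$ in operator norm. This matrix sends $y$ to $t\ip{\bar g}y\bar x+t\ip{\bar x}y\bar g$, and $\Ex\ip{\bar x}y^2=\|y\|^2/n$.

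It remains to bound $N\coloneqq M'-\Ex[M'\mid x]$. A pair changes with probability at most $2(p+A_{vw})/\sqrt d$, so the expected number of changes at a node is at most $6np/\sqrt d\le12\sqrt d$. By independence, $\Ex\|Ny\|^2\le12\|y\|^2/\sqrt d$, and Markov's inequality gives the estimate. Finally, by the Chernoff bound, whp no node sees more than $24\sqrt d$ changes, whence $\|M'-M\|_\op\le24$.
\end{proof}

\section{Evaluation of the separating expression on the random graph}
Put $\xi_i\coloneqq2P_i-\one_V$ and $z_i\coloneqq A\xi_i$, and define
\[
h\coloneqq\frac{\relu(z_1)-\relu(z_2)}{\sqrt d},\qquad
\mu\coloneqq\frac p{\sqrt d}\sum_wh_w,\qquad F\coloneqq\frac{\Ec(G)}d .
\]
Then
\begin{equation}\label{eq:F}
F=Ah/\sqrt d=Mh+\mu\one_V-ph/\sqrt d .
\end{equation}

\begin{lemma}\label{lem:moments}
Whp $\|h\|^2=1-1/\pi+o(1)$, $\sum_w|h_w|^3=O(n)$, and each of the four values of $(\bool(z_1),\bool(z_2))$ is taken by at least $n/5$ nodes. Moreover, $\Ex\mu^2$ is bounded in terms of $K$.
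\end{lemma}
\begin{proof}
By balance, $z_1(w)$ and $z_2(w)$ have means $O(1)$, variances $(1+o(1))d$ and covariance $O(1)$. So $(z_1(w),z_2(w))/\sqrt d$ tends to a standard Gaussian pair, with bounded moments of every order. The pairs at two different nodes share just one edge variable, so they are asymptotically independent. The first three claims follow by Chebyshev's inequality.

Let $X\coloneqq\sqrt d\sum_wh_w$, so that $\mu=pX/d$. One edge changes $X$ by at most $4$. The Efron--Stein inequality gives $\operatorname{Var}X\le8nd$, and so $\operatorname{Var}\mu\le8$. For each $w$, the restrictions of $\xi_1$ and $\xi_2$ to $V\setminus\{w\}$ can be permuted so that they differ in at most $2K/p+1$ places. Hence $|\Ex\relu(z_1(w))-\Ex\relu(z_2(w))|\le4K+1$, and $|\Ex\mu|\le8K+2$.
\end{proof}

We shall need many nodes close to the decision boundary. It matters that the next bound is linear in $\omega$.

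\begin{proposition}\label{prop:window}
For all $K$ and $\alpha>0$ there is $c\in(0,1]$ such that, for every fixed $\omega\in(0,1]$ and all large $n$, with probability at least $1-\alpha/2$ at least $c\omega n$ nodes satisfy $|F_v|<\omega$.
\end{proposition}
\begin{proof}
Fix a set $Q$ of $q$ nodes, where $q$ is a constant, and condition on the graph $G-Q$. Write $\Ex_Q$ for the conditional expectation. Let $h^\circ$ be the vector $h$ computed in $G-Q$, with the same $d$. For $w\notin Q$, the value $h_w$ now depends only on the edges from $w$ to $Q$, and each of these changes it by at most $2/\sqrt d$.

For $v\in Q$ put $F^\circ_v\coloneqq d^{-1/2}\sum_{w\notin Q}A_{vw}h_w$. Whp $F_v-F_v^\circ=o(1)$. Since $|\Ex_Q[A_{vw}h_w]-p\,\Ex_Qh_w|\le2p(1-p)/\sqrt d$, we have
\[
|\Ex_QF^\circ_v-\Ex_Q\mu^\circ|\le2,\qquad\text{where }\mu^\circ\coloneqq pd^{-1/2}\sum_{w\notin Q}h_w .
\]
As $\Ex(\mu-\mu^\circ)^2=o(1)$, Lemma~\ref{lem:moments} yields $K'=K'(K,\alpha)$, independent of $q$, such that $|\Ex_QF_v^\circ|\le K'$ for all $v\in Q$ with probability at least $1-\alpha/12$.

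The sum $d^{-1/2}\sum_{w\notin Q}A_{vw}(h_w-h_w^\circ)$ has conditionally independent terms, and conditional variance at most $4q^2np/d^2=o(1)$. Hence whp
\[
F_v=\Ex_QF_v^\circ+\sum_{w\notin Q}M_{vw}h^\circ_w+o(1)\qquad(v\in Q).
\]
The $q$ sums on the right are conditionally independent. By Lemma~\ref{lem:moments} and Lyapunov's theorem, whp each has a conditional law close to $N(0,1-1/\pi)$. So if $|\Ex_QF_v^\circ|\le K'$, the first two terms add up to a number in $(-\omega/2,\omega/2)$ with conditional probability at least $c_0\omega$, where $c_0=c_0(K')\in(0,1]$.

Call $Q$ \emph{full} if at least $c_0\omega q/2$ of its nodes have $|F_v|<\omega$. If $q$ is large in terms of $c_0\omega$ and $\alpha$, Chebyshev's inequality shows that $Q$ is full with probability at least $1-\alpha/4$. Take $\lfloor n/q\rfloor$ disjoint sets $Q$. By Markov's inequality, at least half of them are full with probability at least $1-\alpha/2$. Thus $c=c_0/5$ works.
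\end{proof}

\section{Walk spaces and spread}
\begin{definition}[Walk spaces and chains]
Fix $r\ge1$. The \emph{walk space} of a partition $\cP$ of $V$ is
\[
\cK(G,\cP)\coloneqq\operatorname{span}\{A^j\one_X:\ X\in\cP,\ 0\le j\le r\}.
\]
A \emph{$\cP$-chain} is a sequence $y_0,\dots,y_r\in\R^V$ with $y_j=a_j+My_{j+1}$ for all $j$, where $y_{r+1}=0$ and each vector $a_j$ is constant on the parts of $\cP$.
\end{definition}

Since $A=\sqrt d\,M+pJ-pI$ and $Jy$ is always a constant vector, the vectors $M^j\one_X$ span the same walk space. So all members of a $\cP$-chain lie in $\cK(G,\cP)$, and every vector of $\cK(G,\cP)$ is the first member $y_0$ of some $\cP$-chain.

The next lemma says that $y_0$ is rarely small compared with the rest of its chain. It holds for all partitions at once, so we never need to know which partitions an expression computes.

\begin{lemma}[Spread]\label{lem:spread}
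For all $B,r\ge1$ and $\gamma,\varepsilon\in(0,1)$ there is $\eta\in(0,1]$ such that whp the following holds for every partition $\cP$ with at most $B$ parts, every $\cP$-chain and every $s>0$. If at least $\gamma n$ nodes satisfy $\max_{j\ge1}|y_j(w)|\ge s$, then at most $\varepsilon n$ nodes satisfy $|y_0(v)|\le\eta s$.
\end{lemma}

We prove this in Section~\ref{sec:spread-holds}, after deriving the main theorem from it. Its first consequence is that the ReLU messages are far from every walk space.

\begin{lemma}\label{lem:far}
For all $B,r\ge1$ there is $\eta_0\in(0,1]$ such that whp the following holds. If $\cP$ has at most $B$ parts, on each of which the features are constant, and $k\in\cK(G,\cP)$, then at least $n/10$ nodes satisfy $|h_v-k_v|>\eta_0$.
\end{lemma}
\begin{proof}
The vector $z_1/\sqrt d$ starts the chain $z_1/\sqrt d,\xi_1,0,\dots,0$. So $k$ and $k-z_1/\sqrt d$ start chains whose members $y_1$ differ by $\xi_1\in\{\pm1\}^V$. In one of the two chains, $|y_1|\ge1/2$ at half of the nodes or more. Apply Lemma~\ref{lem:spread} with $\gamma=s=1/2$ and $\varepsilon=1/10$, and let $\eta_0\coloneqq\eta/2$. Then one of $k$ and $k-z_1/\sqrt d$ exceeds $\eta_0$ in absolute value at all but $n/10$ nodes. Now $k-h$ equals $k$ where $z_1,z_2\le0$, and equals $k-z_1/\sqrt d$ where $z_2\le0<z_1$. Both sets have at least $n/5$ nodes, by Lemma~\ref{lem:moments}.
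\end{proof}

A vector in a walk space may have a few very large entries. We shall keep these nodes out of the perturbation, using the barycentric spanners of \cite{AK}.

\begin{lemma}\label{lem:freeze}
Let $\cK\subseteq\R^V$ be a subspace of dimension at most $D$, and let $N\le n$. There is $Z\subseteq V$ with $|Z|\le DN$ such that, for all $y\in\cK$ and $w\notin Z$, at least $N$ nodes satisfy $|y_v|\ge|y_w|/D$.
\end{lemma}
\begin{proof}
View a node $v$ as the functional $y\mapsto y_v$ on $\cK$. Start with $Z=\emptyset$ and repeat the following $N$ times: among the nodes outside $Z$, choose a basis of their span with the largest absolute determinant, and add it to $Z$. By Cramer's rule, a node $w$ that is never chosen is a combination of each of the $N$ disjoint bases with coefficients in $[-1,1]$. If $y_w\neq0$, each basis therefore contains a node with $|y_v|\ge|y_w|/D$. If $y_w=0$, there is nothing to prove.
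\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $B\coloneqq2^{m+2}$ and $D\coloneqq B(r+1)$. Take $c$ from Proposition~\ref{prop:window} and $\eta_0$ from Lemma~\ref{lem:far}, and put
\[
\kappa\coloneqq\eta_0^2/25,\qquad\beta\coloneqq c\kappa/8,\qquad t\coloneqq\beta/32,\qquad\omega\coloneqq t\kappa/2 .
\]
With $\mathrm{Ent}$ denoting binary entropy in nats, choose $\varepsilon\in(0,1/20]$ such that
\begin{equation}\label{eq:eps}
3\varepsilon\le\beta t/4\qquad\text{and}\qquad(m+2)\,\mathrm{Ent}(2\varepsilon)<t^2 .
\end{equation}
Finally, let $\gamma\coloneqq\varepsilon/(2D)$ and take $\eta$ from Lemma~\ref{lem:spread}. We show that $\delta=\varepsilon$ works.

Call $G$ \emph{good} if it is typical, has $\|h\|\le1$, and satisfies the conclusions of Proposition~\ref{prop:window} and Lemmas~\ref{lem:spread} and~\ref{lem:far} for these constants. This has probability at least $1-\alpha/2-o(1)$. Call $G$ \emph{easy} if it is good and some expression $f$ as in the theorem has $\err(f,G)\le\varepsilon$. It suffices to prove that $\Pr[G\text{ is easy}]=o(1)$.

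\smallskip\noindent
\emph{The record of an easy graph.}
For each easy $G$ fix such an $f$. Let $f_1,\dots,f_{m-1}$ be the arguments of $\bool$ in $f$, inner ones first and padded with zeros if necessary, and let $f_m\coloneqq f$. Put $C_i\coloneqq\{f_i(G)>0\}$, and let $\cP_i$ be the partition generated by the features and $C_1,\dots,C_i$. Then $f_i(G)\in\cK(G,\cP_{i-1})$. All these spaces lie in $\cK\coloneqq\cK(G,\cP_m)$, which has dimension at most $D$. Fix a set $Z$ as in Lemma~\ref{lem:freeze}, with $N=\lceil\gamma n\rceil$. For large $n$ we have $|Z|\le\varepsilon n$.

Let $\psi(a)\coloneqq\max\{-1,\min\{1,a\}\}$, and let $\Psi(a)\coloneqq\int_0^a\psi$ be the Huber loss, so that $|a|-\frac12\le\Psi(a)\le|a|$. Fix $k\in\cK$ minimising $\sum_{v\notin Z}\Psi(h_v-k_v)$. Then
\begin{equation}\label{eq:orth}
\sum_{v\notin Z}\psi(h_v-k_v)\,y_v=0\qquad\text{for all }y\in\cK .
\end{equation}
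Draw $U\in(-1,1)^V$ uniformly. Put $g_v\coloneqq1$ if $h_v-k_v>U_v$, and $g_v\coloneqq-1$ otherwise. The $g_v$ are independent, with means $\psi(h_v-k_v)$. The \emph{record} of $(G,U)$ is
\[
\tau\coloneqq(C_1,\dots,C_m,Z,g).
\]

\smallskip\noindent
\emph{The perturbation.}
Let $G'$ be the $(Z,g)$-perturbation of $G$, with signs $x$, and let $h'$ be its vector of ReLU messages. Until the last step of the proof, $G$ is a fixed easy graph, and ``whp'' refers to $U$, $x$ and the coins of the perturbation. All estimates are uniform in $G$.

By \eqref{eq:orth}, for $y\in\cK$ the variable $\ip{\bar g}y$ has mean $0$, and its variance is at most $\|\bar y\|^2/n$. Apply Lemma~\ref{lem:perturb}(2) to an orthonormal basis of $\{\bar y:y\in\cK\}$. Whp $\|M'\|_\op\le27$ and
\begin{equation}\label{eq:blind}
\|(M'-M)y\|\le o(1)\,\|\bar y\|\qquad\text{for all }y\in\cK .
\end{equation}
Taking $y=\xi_1$ and $y=\xi_2$ gives $\|h'-h\|=o(1)$. On the other hand, \eqref{eq:orth} and Lemma~\ref{lem:far} give
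\[
\Ex\ip{\bar g}h=\frac1n\sum_{v\notin Z}\psi(h_v-k_v)(h_v-k_v)\ge\eta_0^2/20 ,
\]
so whp $\ip{\bar g}h\ge\kappa$. We claim that whp the following three statements hold. Given $\tau$, they refer only to $(G',x,U)$.
\begin{enumerate}
\item[(a)] $|Z|\le\varepsilon n$. Each $C_i$ differs in at most $2\varepsilon n$ nodes from a set $\{y>0\}$ with $y\in\cK(G',\cP_{i-1})$. The set $\{g>0\}$ differs in at most $2\varepsilon n$ nodes from a set $\{h'-y>U\}$ with $y\in\cK(G',\cP_m)$.
\item[(b)] $\ip{\bar x}{M'\bar g}\le2t$.
\item[(c)] For some real $a$, the set $C'\coloneqq\{M'h'>a\one_V\}$ differs from $C_m$ in at least $\beta tn$ nodes, and at least three quarters of these nodes satisfy $x_v=1\iff v\in C'$.
\end{enumerate}

\smallskip\noindent
\emph{Proof of (a).}
Consider a $\cP_i$-chain $y_j=a_j+My_{j+1}$, where $0\le i\le m$. Transport it to $G'$ by putting $y_j'\coloneqq a_j+M'y'_{j+1}$, with the same $a_j$. Then $y_0'\in\cK(G',\cP_i)$. Let $s\coloneqq\max\{|y_j(w)|:j\ge1,\ w\notin Z\}$. Since
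\[
y_j'-y_j=M'(y'_{j+1}-y_{j+1})+(M'-M)y_{j+1},
\]
\eqref{eq:blind} gives $\|y_0'-y_0\|\le o(1)\,s$. If $s>0$, the choice of $Z$ and Lemma~\ref{lem:spread} show that
\begin{equation}\label{eq:margin}
\text{at most $\varepsilon n$ nodes satisfy }|y_0(v)|\le\eta s/D .
\end{equation}
Hence $\{y_0>0\}$ and $\{y_0'>0\}$ differ in at most $\varepsilon n+o(n)$ nodes. If $s=0$, they are equal. Taking $y_0=f_i(G)$ proves the claim about $C_i$.

Now take $y_0=k$. Comparing the loss of $k$ with that of the zero vector gives $\sum_{v\notin Z}|k_v|\le2\sum_v|h_v|+n/2\le5n/2$. So at least $n/2$ nodes have $|k_v|\le10$, and \eqref{eq:margin} forces $s\le10D/\eta$. The transported vector $k'$ therefore satisfies $\|(h'-k')-(h-k)\|=o(1)$. Whp at most $\varepsilon n+o(n)$ nodes have $|h_v-k_v-U_v|\le\varepsilon$. Thus $\{g>0\}$ and $\{h'-k'>U\}$ differ in at most $2\varepsilon n$ nodes.

\smallskip\noindent
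\emph{Proof of (b).}
Lemma~\ref{lem:perturb}(2) with $y=\bar g$ gives $\ip{\bar x}{M'\bar g}\le\ip{\bar x}{M\bar g}+t+o(1)$ whp. As $x$ is independent of $g$, the first term on the right has second moment at most $9/n$.

\smallskip\noindent
\emph{Proof of (c).}
Put $\tilde F\coloneqq M'h'+\mu\one_V$, with the number $\mu$ of the old graph, and let $C'\coloneqq\{\tilde F>0\}$. By \eqref{eq:F} and Lemma~\ref{lem:perturb}(2) with $y=h$, whp
\[
\bigl\|\tilde F-F-t\ip{\bar g}h\,\bar x\bigr\|=o(1).
\]
Call $v$ \emph{ordinary} if $f$ classifies it correctly and $x_v(\tilde F_v-F_v)\ge\omega$. Since $t\ip{\bar g}h\ge2\omega$, all but $\varepsilon n+|Z|+o(n)\le\beta tn/4$ nodes are ordinary, by \eqref{eq:eps}.

An ordinary node lies in $C_m$ exactly when $F_v>0$. So an ordinary node of $C'\setminus C_m$ has $x_v=1$, and one of $C_m\setminus C'$ has $x_v=-1$. By Proposition~\ref{prop:window}, at least $c\omega n=4\beta tn$ nodes have $|F_v|<\omega$. Whp at least $\frac32\beta tn$ of them have either $F_v\le0$ and $x_v=1$, or $F_v>0$ and $x_v=-1$. Every ordinary node among these lies in exactly one of $C'$ and $C_m$. The two sets thus differ in at least $\beta tn$ nodes, at most a quarter of which are not ordinary.

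\smallskip\noindent
\emph{Counting records.}
Let $G\sim G(n,p)$ again, independently of $x$ and $U$. For an arbitrary tuple $\tau=(C_1,\dots,C_m,Z,g)$, let $G^\tau$ be the $(Z,g)$-perturbation of $G$. Let $\Omega_\tau$ be the set of triples $(G',x,U)$ that satisfy (a), (b) and (c) for $\tau$. Splitting according to the value of the record, we have shown that
\[
(1-o(1))\Pr[G\text{ is easy}]\le\sum_\tau\Pr[(G^\tau,x,U)\in\Omega_\tau].
\]
In each summand $\tau$ is fixed. By Lemma~\ref{lem:perturb}(1) and (b), the sum is at most
\[
e^{2t^2n}\sum_\tau\Pr[(G,x,U)\in\Omega_\tau],
\]
where the graph is now independent of $x$.

Fix $G$ and $U$. As $y$ ranges over a space of dimension at most $D$, with $b\in\R^V$ fixed, there are at most $(n+1)^D$ sets $\{y>b\}$, by the Sauer--Shelah lemma. Choosing $C_1,\dots,C_m,Z,g$ in this order, we see that at most
\[
n^{O(1)}e^{(m+2)\mathrm{Ent}(2\varepsilon)n}\le e^{t^2n}
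\]
tuples satisfy (a), a condition that does not involve $x$. For each such tuple there are at most $n+1$ sets $C'$ in (c). By Hoeffding's inequality, (c) holds with probability at most $(n+1)e^{-\beta tn/8}$ over $x$. Since $\beta=32t$,
\[
(1-o(1))\Pr[G\text{ is easy}]\le(n+1)\,e^{(2t^2+t^2-4t^2)n}=o(1).\qedhere
\]
\end{proof}

\section{Chains in random graphs are spread}\label{sec:spread-holds}
We still owe the proof of Lemma~\ref{lem:spread}. We find a set $T$ on which $y_1,\dots,y_r$ are nearly constant. The edges into $T$ then affect $y_0$ essentially only through the degrees into $T$. These degrees are independent, and they enter linearly.

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
Let $\mathcal U\coloneqq\{u\in\R^r:1\le\max_j|u_j|\le2\}$ and $\varphi_u(a)\coloneqq\sum_{j=1}^ru_ja^{j-1}$. The set $\{a:|\varphi_u(a)|<\nu\}$ is a union of at most $r$ intervals. By compactness of $\mathcal U$, its semicircle measure tends to $0$ as $\nu\to0$, uniformly in $u\in\mathcal U$. By Fact~\ref{fact:spectrum}, there is therefore $\nu=\nu(r,\varepsilon)>0$ such that whp $G$ is typical and
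\begin{equation}\label{eq:eig}
\text{for all $u\in\mathcal U$, at most $\varepsilon n/10$ eigenvalues $a$ of $M$ have }|\varphi_u(a)|<\nu .
\end{equation}
Choose $\theta>0$ so small that $\theta'\coloneqq3^{r+1}\theta/\nu$ satisfies
\begin{equation}\label{eq:theta}
16\,e^{2\pi}B\,(\theta')^{\varepsilon/2}\le1/2 ,
\end{equation}
and fix a finite $\theta$-net $\mathcal N\subseteq\mathcal U$ for the maximum norm. Assume that $G$ is typical and satisfies \eqref{eq:eig}. Consider a $\cP$-chain and a number $s$ as in the hypothesis of the lemma.

\smallskip\noindent
\emph{A set on which the chain is nearly constant.}
The absolute values of the nonzero entries of any $y\in\cK(G,\cP)$ meet only $O(\log n)$ of the intervals $[2^is,2^{i+1}s)$. Indeed, $y_v$ is a fixed linear function of at most $B(r+1)$ walk counts at $v$, each in $\{0,\dots,n^r\}$. If $2N$ intervals are met, every second one provides $N$ entries whose $2^N$ subset sums are distinct. The corresponding sums of walk counts are then distinct too, so $2^N\le(n^{r+1}+1)^{B(r+1)}$.

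For $i\ge0$, let $n_i$ count the nodes with $\max_{j\ge1}|y_j(w)|\in[2^is,2^{i+1}s)$. Then $\sum_in_i\ge\gamma n$, and at most $L\log n$ terms are nonzero, where $L=L(B,r)$. So some $i$ has $n_i\ge\frac{\gamma n}4\bigl(2^{-i}+\frac1{L\log n}\bigr)$. Put $\rho\coloneqq2^is$. By the pigeonhole principle, there are $u\in\mathcal N$ and $T\subseteq V$ such that
\begin{equation}\label{eq:T}
c_1\Bigl(2^{-i}+\frac1{\log n}\Bigr)n\le|T|\le\frac{\varepsilon n}{10r},\qquad
|y_j(w)-\rho u_j|\le\theta\rho\quad(w\in T,\ j\ge1).
\end{equation}
Here $c_1\in(0,1]$ depends only on $B,r,\gamma,\varepsilon$. We set $\eta\coloneqq\theta\sqrt{c_1}$. With $\lambda\coloneqq\|\one_T\|=\sqrt{|T|/n}$ we have $\eta s\le\theta\rho\lambda$.

\smallskip\noindent
\emph{Linearisation.}
Let $R\coloneqq V\setminus T$, and let $M_0$ and $M_1$ be the $R\times R$ and $R\times T$ submatrices of $M$. Unfolding $y_j|_R=a_j|_R+M_0\,y_{j+1}|_R+M_1\,y_{j+1}|_T$ gives
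\[
y_0|_R=\sum_{j=0}^rM_0^j\,a_j|_R+\sum_{j=1}^rM_0^{j-1}M_1\,y_j|_T .
\]
The first sum lies in $\cK_0\coloneqq\operatorname{span}\{M_0^j\one_{X\cap R}:X\in\cP,\ j\le r\}$. Put $\zeta\coloneqq M_1\one_T/\lambda$, so that $\|\zeta\|\le3$. By \eqref{eq:T}, the second sum is within $(3+\dots+3^r)\theta\rho\lambda$ of $\rho\lambda\,\varphi_u(M_0)\zeta$.

Suppose that the conclusion of the lemma fails. Then $|y_0|\le\theta\rho\lambda$ on a set $S\subseteq R$ of at least $0.9\,\varepsilon n$ nodes. Let $H$ be the space of vectors in $\R^R$ that are supported on $S$, are orthogonal to $\cK_0$, and are orthogonal to all eigenvectors of $M_0$ whose eigenvalue $a$ has $|\varphi_u(a)|<\nu$. By \eqref{eq:eig} and Cauchy interlacing, there are at most $\varepsilon n/10+r|T|\le\varepsilon n/5$ such eigenvalues. So $\dim H\ge\varepsilon n/2$ for large $n$. For $b\in H$,
\[
|\ip{\varphi_u(M_0)b}{\zeta}|\le3^{r+1}\theta\,\|b\|\le\theta'\,\|\varphi_u(M_0)b\| .
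\]
Let $\Pi$ be the orthogonal projection onto $\varphi_u(M_0)H$. We have shown that
\begin{equation}\label{eq:small}
\operatorname{rank}\Pi\ge\varepsilon n/2,\qquad\|\zeta\|\le3,\qquad\|\Pi\zeta\|\le\theta' .
\end{equation}

\smallskip\noindent
\emph{The union bound.}
Fix $\cP$, $T$, $S$ and $u$, with $|T|\ge c_1n/\log n$, and condition on $M_0$. This determines $\Pi$. The entries of $\zeta$ are independent of $M_0$ and of each other. Each is a binomial variable with parameters $|T|$ and $p$, normalised to mean $0$ and variance $1$. Since $p|T|\to\infty$, the Berry--Esseen theorem shows that, for large $n$, each entry lies in any given interval of length $\theta'$ with probability at most $\theta'$.

Tile $\R^R$ by cubes of side $\theta'$. The probability of each cube is at most its volume. The cubes meeting the event \eqref{eq:small} lie in the product of two Euclidean balls: one of radius $2\theta'\sqrt n$ in the range of $\Pi$, and one of radius $4\sqrt n$ in its kernel. A ball of radius $\sqrt n$ has volume at most $e^{\pi n}$ in every dimension, because $\int\exp(-\pi\sum_i a_i^2)\,da=1$. Hence \eqref{eq:small} has probability at most $(4e^{2\pi})^n(\theta')^{\varepsilon n/2}$.

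There are at most $(4B)^n|\mathcal N|$ choices of $(\cP,T,S,u)$. By \eqref{eq:theta}, the probability that \eqref{eq:small} holds for one of them is at most $|\mathcal N|\,2^{-n}=o(1)$.
\end{proof}

\section{Arbitrary eventually constant activations}
The worst-case theorem of \cite{source} allows all eventually constant activations. Its average-case analogue is false, because irregular activations can extract a tiny common scale from a random graph.

\begin{proposition}
Let $p=1/2$, let $4$ divide $n$, and let the four feature classes have equal size. There are eventually constant functions $\sigma_1,\sigma_2$ such that, for every $\relu\MPLang$ expression $f$, some $\{\trelu,\sigma_1,\sigma_2\}\MPLang$ expression whp selects exactly the same nodes as $f$.
\end{proposition}
\begin{proof}
The nodewise product $\xi_3\coloneqq\xi_1\xi_2$ is expressible, since $P_1P_2=\trelu(P_1+P_2-1)$. Put $z_3\coloneqq A\xi_3$ and $y\coloneqq z_1+\sqrt2\,z_2+\sqrt3\,z_3$. The \emph{height} of a node $w$ is $\max_i|z_i(w)|$. The triple $(z_1,z_2,z_3)$ at $w$ determines the differences between the degrees of $w$ into the four classes, so it takes any given value with probability $O(n^{-3/2})$. By a union bound, whp all heights exceed $n^{1/8}$.

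Whp some node has $|y_w|\le5$. To see this, note that $y_w$ is a combination of the four degrees whose coefficients are nonzero, lie in $(-5,5)$ and sum to zero. Take a set $Q$ with $\lceil n^{2/3}\rceil$ nodes from each class, and expose the edges inside $Q$. Whp they contribute at most $\sqrt n$ to each $|y_w|$. The remaining degrees of the nodes of $Q$ are independent. With constant probability, three of the four at $w$ are within $\sqrt n$ of their means. Then some value of the fourth, within $O(\sqrt n)$ of its mean, gives $|y_w|\le5$. So we have $|Q|$ independent trials, each succeeding with probability $\Omega(n^{-1/2})$.

Choose reals $b_\ell\in(0,2^{-\ell})$, for $\ell\ge0$, that are linearly independent over $\Q$. For integers $a_1,a_2,a_3$ with $a\coloneqq a_1+\sqrt2a_2+\sqrt3a_3\in[-5,5]$, put $\sigma_1(a)\coloneqq b_{\max_i|a_i|}$. If $a\in(0,1]$ is a finite combination of the $b_\ell$ with positive integer coefficients, let $\sigma_2(a)$ be the $b_\ell$ of least index that occurs. Both functions are zero elsewhere. Whp all entries of $A^2$ are positive, and then
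\[
s\coloneqq\sigma_2\bigl(\dm\dm\sigma_1(y)\bigr)
\]
has the same value at every node, and this value lies in $(0,2^{-n^{1/8}})$.

In $f$, replace $1$ by $s$, replace $P_i$ by $\trelu(s+P_i-1)=sP_i$, and replace $\relu$ by $\trelu$. The subexpressions of $f$ are bounded by a polynomial in $n$, so for large $n$ no argument of a replaced $\relu$ exceeds $1$. The new expression therefore has the value $s\cdot f(G)$.
\end{proof}

\end{document}
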